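# Arbitrary Smooth Dynamics in the Multistep Hybrid Extragradient Method for Triple Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Kong, Ceng, Ansari, and Pang for their multistep hybrid extragradient method assumes a Hölder error bound of exponent $\theta$, conditions on two vanishing weights, and a hypothesis on the iterates themselves. We ask what the iterates can do without the last hypothesis. For $\theta\ge1$ and weights $\lambda_n=(n+2)^{-a}$, $\delta_n=(n+2)^{-b}$ with $a,b>0$ and $a+b\le1$, there is a dichotomy. If $b<a/(2\theta-1)$, the method converges strongly to the solution. Otherwise, for suitable constant inner parameters and any admissible extragradient step, it can reproduce every $C^2$ vector field pointing into a ball: on some uniquely solvable finite-dimensional problem, the method is Euler's scheme for that field, up to a vanishing error in the field. If also $a+b=1$, the cluster sets of the iterates are exactly the $\omega$-limit sets of the field. For $\theta>1$ this occurs under all the a priori conditions of the original theorem. The cause is the extragradient step, which the error bound makes redundant. With that step deleted and constant inner parameters, the method converges whenever $b<a/\theta$.

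## 1. Introduction and Formulations

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. Euclidean norms are also written $|\cdot|$, and "ism" abbreviates "inverse strongly monotone." We use the data of [1, Theorem 14]:

- $F:C\to\mathcal H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone;
- $A:C\to\mathcal H$ is $1/L$-ism, and $\Gamma$ is the solution set of its variational inequality on $C$;
- $V:C\to\mathcal H$ is a $\rho$-contraction, $S:C\to C$ is nonexpansive, and $T:C\to C$ is $\zeta$-strictly pseudocontractive;
- $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

Put $K=\operatorname{Fix}(T)\cap\Gamma$, $B=\mu F-\gamma S$, and $G=\mu F-\gamma V$.

*Problem I.* Let $\Xi=\{z\in K:\langle Bz,x-z\rangle\ge0\ \ \forall x\in K\}$ be nonempty. Find $x^*\in\Xi$ such that $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in\Xi$.

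This triple hierarchical variational inequality problem has exactly one solution. Kong et al. [1] approached it by inserting Korpelevich's extragradient step [2] into a scheme of Ceng, Ansari, and Yao [3].

*Algorithm I.* Let $\alpha_n\ge0$, $\nu_n\in(0,1/L)$, $\gamma_n\in[0,1)$, and $\beta_n,\sigma_n,\lambda_n,\delta_n\in(0,1)$. With $A_n=\alpha_nI+A$ and $x_0\in C$, set

$$
\begin{aligned}
y_n&=P_C(x_n-\nu_nA_nx_n),\qquad \tilde x_n=P_C(x_n-\nu_nA_ny_n),\\
z_n&=\beta_nx_n+\gamma_n\tilde x_n+\sigma_nT\tilde x_n,\\
x_{n+1}&=P_C[\lambda_n\gamma(\delta_nVx_n+(1-\delta_n)Sx_n)+(I-\lambda_n\mu F)z_n].
\end{aligned}\tag{1}
$$

We call $\{x_n\}$ a *run* and write $h_n=\lambda_n\delta_n$. The a priori conditions of [1], in which we take $\theta\ge1$, are as follows:

- (C1) $\sum\alpha_n<\infty$ and $\alpha_n/\lambda_n^2\to0$;
- (C2) $0<\liminf\nu_n\le\limsup\nu_n<1/L$;
- (C3) $\beta_n+\gamma_n+\sigma_n=1$ and $(\gamma_n+\sigma_n)\zeta\le\gamma_n$;
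- (C4) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\sigma_n>0$;
- (C5) $\lambda_n\to0$, $\delta_n\to0$, and $\sum h_n=\infty$;
- (C6) $\|x-Tx\|\ge\bar k\operatorname{dist}(x,K)^\theta$ on $C$, for some $\bar k>0$;
- (C7) $\lambda_n^{1/\theta}/\delta_n\to0$.

Theorem 14 of [1] gives $x_n\to x^*$ if, in addition, $\{Sx_n\}$ is bounded and

$$
\|x_{n+1}-x_n\|+\|x_n-z_n\|=o(\lambda_n^2).\tag{H}
$$

Two features of this theorem prompt our question. First, (H) holds only in degenerate problems. Indeed,

$$
x_{n+1}=P_C(z_n-\lambda_nD_n),\qquad D_n=\delta_nGx_n+(1-\delta_n)Bx_n+\mu(Fz_n-Fx_n),\tag{2}
$$

so $\langle\lambda_n^{-1}(x_{n+1}-z_n)+D_n,\,x-x_{n+1}\rangle\ge0$ for $x\in C$. If (H) holds and $x_n\to x^*$, then $\langle Bx^*,x-x^*\rangle\ge0$ on all of $C$, so the constraint $K$ is inactive. Second, (C6) forces $\operatorname{Fix}(T)\subset\Gamma$. Hence $A$ does not affect the problem, and the extragradient step is redundant.

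**What can a run do when (H) is dropped, and is the redundant step harmless?** We answer this for the weights

$$
\lambda_n=(n+2)^{-a},\qquad\delta_n=(n+2)^{-b},\qquad a,b>0,\quad a+b\le1.\tag{3}
$$

For these weights (C5) holds, and (C7) reads $b<a/\theta$.

(a) If $b\ge a/(2\theta-1)$, then with constant inner parameters and $\alpha_n=\gamma_n=0$, Algorithm I can follow any $C^2$ vector field pointing into a ball. For $a+b=1$, every run is asymptotic to a true orbit and every orbit is followed by a run (Theorem 7). This is our main result.

(b) If $b<a/(2\theta-1)$, every run converges to $x^*$, with no hypothesis on the iterates (Theorem 10(a)).

(c) If the redundant step is deleted and the inner parameters are constant, (C7) suffices (Theorem 10(b)).

Thus, in the band $a/(2\theta-1)\le b<a/\theta$, a step that leaves the problem unchanged can turn convergence into arbitrary dynamics.

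Recent work on hierarchical problems gives limits and rates for trilevel viscosity schemes [4] and for two-level extragradient schemes [5]. The closest negative result we know is that of Gorbunov, Loizou, and Gidel [6, Theorem 3.2]: one extragradient step for an ism operator can increase the distance between two points. Theorem 7 shows that such expansion can be organized into any prescribed smooth flow, for a convex gradient, in a consistent problem with a unique solution. Chaos is known for periodically varying problems with large steps [7], whereas our data are fixed and $\nu L$ may be arbitrarily small. Results on arbitrary dynamics go back to Smale [8] for competitive systems; see also [9] for learning in games.

Theorem 10(a) adapts the penalty argument of Attouch and Czarnecki [10] and Boţ and Csetnek [11]. The passage from approximate to true orbits uses the idea of asymptotic phase, as in Benaïm and Hirsch [12].

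## 2. Preliminaries

The letters $c,M$ denote positive constants that may change from line to line. The exponent $\varsigma\in(0,1]$ may be decreased finitely many times.

**Lemma 1** (see [13]). *Let $e_n\ge0$ and $e_{n+1}\le(1-s_n)e_n+s_nb_n+c_n$, where $s_n\in(0,1)$, $\sum s_n=\infty$, $\limsup b_n\le0$, and $\sum|c_n|<\infty$. Then $e_n\to0$.*

**Lemma 2** (cf. [14]). *Let $0\le p<1$, $r>0$, and $0\le e_{n+1}\le(1-cn^{-p})e_n+Mn^{-p-r}$ for $n\ge n_0$. Then $e_n=O(n^{-r})$, uniformly for $e_{n_0}$ in a bounded set.*

*Proof.* For large $n$ we have $(n+1)^{-r}\ge(1-\frac c2n^{-p})n^{-r}$. Hence the bound $e_n\le M'n^{-r}$ propagates by induction if $M'\ge2M/c$. ∎

Put $e_n=\|x_n-x^*\|^2$ and $r_n=\|x_n-y_n\|+\|x_n-z_n\|$. The next facts are formulas (41) and (81) and Lemmas 10 and 11 of [1]. They use neither (H) nor boundedness.

**Lemma 3** (see [1]). *Assume (C1)–(C4).*

(i) *For all large $n$, with constants and starting index independent of the run,*
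$$\|z_n-x^*\|^2\le e_n+M\alpha_n(1+e_n)-cr_n^2,\qquad\|x_n-Tx_n\|\le Mr_n.$$

(ii) *The map $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian for $0<\lambda\le1$, and $\gamma_nI+\sigma_nT$ is $(1-\beta_n)$-Lipschitzian.*

By (ii), $I-B$ is nonexpansive, so $B$ is $\frac12$-ism. Also, $G$ is strongly monotone with constant $\bar\eta=\tau-\gamma\rho>0$. Define

$$
\Delta(x)=\tfrac12\|Bx-Bx^*\|^2+\langle Bx^*,P_Kx-x^*\rangle,\qquad
\mathcal E_n(x)=-2\langle Gx^*,x-x^*\rangle-\frac{\Delta(x)}{\delta_n}.
$$

Both terms of $\Delta$ are nonnegative.

**Lemma 4.** *Assume (C1)–(C5).*

(i) *For all large $n$, with constants and starting index independent of the run,*
$$e_{n+1}\le(1-2\bar\eta h_n)e_n+M(\alpha_n+\lambda_n^2)(1+e_n)-cr_n^2+M\lambda_n\operatorname{dist}(x_n,K)+h_n\mathcal E_n(x_n).$$

(ii) *If $\{u_k\}\subset C$ is bounded, $\operatorname{dist}(u_k,K)\to0$, and $n_k\to\infty$, then $\limsup\mathcal E_{n_k}(u_k)\le0$.*

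*Proof.* (i) By (2),
$$e_{n+1}\le\|z_n-x^*\|^2-2\lambda_n\langle D_n,z_n-x^*\rangle+\lambda_n^2\|D_n\|^2,$$
where $\|D_n\|\le M(1+\sqrt{e_n}+r_n)$. Replacing the inner product by $\langle\delta_nGx_n+(1-\delta_n)Bx_n,x_n-x^*\rangle$ changes it by at most $Mr_n(1+\sqrt{e_n}+r_n)$. By Young's inequality, the resulting errors are absorbed by part of the term $-cr_n^2$ in Lemma 3(i) and by $M\lambda_n^2(1+e_n)$. It remains to use $\delta_n\le\frac12$ and

$$
\begin{aligned}
\langle Gx_n,x_n-x^*\rangle&\ge\bar\eta e_n+\langle Gx^*,x_n-x^*\rangle,\\
\langle Bx_n,x_n-x^*\rangle&\ge\Delta(x_n)-\|Bx^*\|\operatorname{dist}(x_n,K).
\end{aligned}
$$

(ii) Otherwise, along a subsequence, $\mathcal E_{n_k}(u_k)\ge c$ and $u_k\rightharpoonup u\in K$. Then $\Delta(u_k)\to0$, so $Bu_k\to Bx^*$ and $\langle Bx^*,u-x^*\rangle=0$. Since
$$\tfrac12\|Bu_k-Bu\|^2\le\langle Bu_k-Bu,u_k-u\rangle\to0,$$
we have $Bu=Bx^*$. Therefore $u\in\Xi$ and $\langle Gx^*,u-x^*\rangle\ge0$, a contradiction. ∎

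Let $W$ be the closed unit ball of $\mathbb R^d$. The first of our two constructions shows that the gradient of a convex function, evaluated at the predictor point, can contain any vector field.

**Lemma 5.** *Let $Y:\mathbb R^d\to\mathbb R^d$ be $C^2$ and let $0<\ell<1$. There exist a convex $C^1$ function $f$ on $W\times\mathbb R^{d+2}$, a vector $\bar v\in\mathbb R^{d+2}$, a closed ball $U\subset\mathbb R^{d+2}$ centered at $0$, and $c_f>0$ with the following properties.*

(i) *$\nabla f$ vanishes on $W\times\{0\}$ and is $1/\ell$-ism on $W\times U$.*

(ii) *For each $w\in W$, the map $v\mapsto v-\nabla_vf(w,v)$ is nonexpansive.*

(iii) *The field $Z(w,v)=-\nabla_wf\big(P_W(w-\nabla_wf(w,v)),\,v-\nabla_vf(w,v)\big)$ satisfies*
$$|Z(w,v)-c_ft^2Y(w)|\le M\big((|v|+t)|v-t\bar v|+|v|^4\big)\qquad\text{for all }t\ge0.$$

*Proof.* Choose $\mathbf e_1,\dots,\mathbf e_{d+1}\in\mathbb R^d$ with $\sum\mathbf e_j=0$ and $\sum\langle\mathbf e_j,y\rangle\mathbf e_j=y$ for all $y$. For example, project the standard basis of $\mathbb R^{d+1}$ onto the hyperplane of vectors with coordinate sum zero. Put $N=4(d+3)/\ell$ and $\iota=1/(2N)$. For $\Theta>0$ and small $s>0$, define on $W$

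$$
g_j=N+s\langle\mathbf e_j,w\rangle,\qquad
P=\frac1N\Big(1-\frac1N-\frac{\iota}{N+s\Theta(1-|w|^2)}\Big)>0,
$$

and define $k_j$ by

$$
\frac\iota{k_j}=1-\frac1{g_j}-g_j\sqrt{P^2+s\langle\mathbf e_j,Y(w)\rangle}.\tag{4}
$$

Thus $k_j=\mathcal K\big(s\Theta(1-|w|^2),\,s\langle\mathbf e_j,w\rangle,\,s\langle\mathbf e_j,Y\rangle\big)$, where $\mathcal K$ is analytic near $0$ and $\mathcal K(t,0,0)=N+t$. Consequently,

$$
k_j=N+s\big[\Theta(1-|w|^2)+c'\langle\mathbf e_j,w\rangle+c''\langle\mathbf e_j,Y\rangle\big]+O(s^2)\quad\text{in }C^2(W),
$$

with $c',c''$ independent of $\Theta$. Fix $\Theta$ so large that all the brackets are strongly concave. Then fix $s$ so small that every $k_j$ is concave and $N/2\le g_j,k_j\le2N$.

For $v=(u,m_1,\dots,m_{d+1})$, set

$$
f(w,v)=\sum_{j=1}^{d+1}\left[\frac{m_j^2}{2g_j(w)}+\frac{(m_j-u)_+^2}{2k_j(w)}\right],\qquad\bar v=(1-\iota,1,\dots,1).\tag{5}
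$$

Along a line, with $m$ affine and $g>0$ concave, the second derivative of $m^2/(2g)$ is
$$\frac{(\dot m-m\dot g/g)^2}{g}-\frac{m^2\ddot g}{2g^2}\ge0.$$
Moreover, $\sum_j(\dot m_j-\dot u)^2\le(d+2)|\dot v|^2$. Hence, off the hyperplanes $m_j=u$,

$$
0\le\ddot f\le\frac{4(d+3)}N|\dot v|^2+M|v|^2|\dot w|^2=\ell|\dot v|^2+M|v|^2|\dot w|^2.
$$

Since $\nabla f$ is continuous, this gives convexity and (ii). Choose $U$ so small that $M|v|^2\le\ell$ on it. Integrating along segments shows that $I-(2/\ell)\nabla f$ is nonexpansive on $W\times U$, which gives (i).

The coordinates of $\hat v=\bar v-\nabla_vf(w,\bar v)$ are

$$
\hat m_j=1-\frac1{g_j}-\frac\iota{k_j},\qquad\hat u=1-\iota+\sum_i\frac\iota{k_i}.
$$

Thus $\hat m_j-\hat u\le\iota-1/g_j\le0$, and all the positive parts in (5) vanish at $\hat v$. By (4),

$$
-\nabla_wf(w,\hat v)=\frac s2\sum_j\big(P^2+s\langle\mathbf e_j,Y\rangle\big)\mathbf e_j=\frac{s^2}2Y(w).\tag{6}
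$$

Put $c_f=s^2/2$. The function $f$ is positively homogeneous of degree two in $v$, and (5) gives $|\nabla_wf(w,v)|\le M|v|^2$ and

$$
|\nabla_wf(w,v)-\nabla_wf(w',v')|\le M(|v|+|v'|)|v-v'|+M|v|^2|w-w'|.
$$

Together with (ii) and (6), these facts yield (iii). ∎

The second construction converts a force of size $\lambda_n$ into a displacement of size $\sqrt{h_n}$. Let $Q=[0,1]^2$, $\varrho=1-\ell+\ell^2\in(0,1)$, and $E(p,q)=(p,\varrho q)$.

**Lemma 6.** *Assume (3) and $b\ge a/(2\theta-1)$, and let $\beta,\ell\in(0,1)$. There exist $J:Q\to Q$ and $\psi:Q\to[0,1]$, both vanishing at $0$, and $c_\psi>0$ such that:*

(i) *$|J\xi-J\xi'|^2+c|\psi(\xi)-\psi(\xi')|^2\le|\xi-\xi'|^2$;*

(ii) *$|\xi|^\theta+\psi(\xi)\le M|\xi-J\xi|$;*

(iii) *with $\Phi=\beta I+(1-\beta)JE$, every sequence*
$$\xi_{n+1}=\lambda_n(1-\delta_n)(1,0)+(1-\lambda_n)\Phi\xi_n,\qquad\xi_0\in Q,\tag{7}$$
*tends to $0$ and satisfies $\psi(E\xi_n)=c_\psi\sqrt{h_n}\,\big(1+O((n+2)^{-\varsigma})\big)$, uniformly in $\xi_0$.*

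*Proof. Case 1 ($b\ge a$).* Take $J=0$ and $\psi(p,q)=p^{(a+b)/(2a)}$. The exponent is at least $1$, so (i) and (ii) hold. Write $\xi_n=(p_n,q_n)$. Then $q_n\le\beta^n$ and

$$
p_{n+1}=\lambda_n(1-\delta_n)+(1-\lambda_n)\beta p_n.\tag{8}
$$

Lemma 2, applied to $|p_n-\lambda_n/(1-\beta)|$, gives $p_n=\lambda_n/(1-\beta)+O(\lambda_n^2)$. This proves (iii).

*Case 2 ($b<a$).* Put $\vartheta=(a+b)/(2b)\in(1,\theta]$, so that $\lambda_n=\delta_n^{2\vartheta-1}$ and $\sqrt{h_n}=\delta_n^\vartheta$. On $Q$, define

$$
\mathcal M(p,q)=\big(\vartheta qp^{\vartheta-1}+p^{2\vartheta-1},\ q^\vartheta-p^\vartheta\big).
$$

The part $(\vartheta qp^{\vartheta-1},-p^\vartheta)$ is the saddle operator of the convex–concave function $qp^\vartheta$, so it is monotone. Hence

$$
\langle\mathcal M(p,q)-\mathcal M(p',q'),(p-p',q-q')\rangle\ge\max\{p,p'\}^{2\vartheta-2}(p-p')^2.\tag{9}
$$

For $\xi\in Q$, let $J\xi$ be the unique solution of the variational inequality for $I+\mathcal M-\xi$ on $Q$. The vector $\xi-J\xi-\mathcal MJ\xi$ is normal to $Q$ at $J\xi$. By inspection, its $i$th coordinate is $\ge0$ when $(J\xi)_i=0$ and $\le0$ when $(J\xi)_i=1$. It therefore vanishes, that is, $\xi=J\xi+\mathcal MJ\xi$.

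Put $\psi(\xi)=(J\xi)_1^\vartheta$. With $p=(J\xi)_1$ and $p'=(J\xi')_1$, inequality (9) gives

$$
|\xi-\xi'|^2\ge|J\xi-J\xi'|^2+2\max\{p,p'\}^{2\vartheta-2}(p-p')^2+|(\xi-\xi')-(J\xi-J\xi')|^2.\tag{10}
$$

This implies (i), with $c=2/\vartheta^2$.

The functions $qp^{\vartheta-1}$ and $q^\vartheta-p^\vartheta$ are homogeneous of degree $\vartheta$, and their only common zero in the closed quadrant is the origin. Thus $|\xi-J\xi|=|\mathcal MJ\xi|\ge c|J\xi|^\vartheta$. Since $Q$ is bounded and $1<\vartheta\le\theta$, (ii) follows.

For (iii), let $q(p)\ge0$ solve $(1-\varrho)q+q^\vartheta=p^\vartheta$. It is continuous and increasing, and
$$q(p)=\frac{p^\vartheta}{1-\varrho}\big(1+O(p^{\vartheta(\vartheta-1)})\big).$$
For large $n$, define $\bar p_n>0$ and $\bar\xi_n\in Q$ by

$$
(1-\beta)\big(\vartheta q(\bar p_n)\bar p_n^{\vartheta-1}+\bar p_n^{2\vartheta-1}\big)=\lambda_n,\qquad
\bar\xi_n=\Big(\bar p_n+\frac{\lambda_n}{1-\beta},\ q(\bar p_n)\Big).
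$$

Then $\bar p_n=c_1\delta_n(1+O(n^{-\varsigma}))$ for some $c_1>0$, and $|\bar\xi_n|=O(\delta_n)$. Substitution gives

$$
JE\bar\xi_n=(\bar p_n,q(\bar p_n)),\qquad\bar\xi_n-\Phi\bar\xi_n=\lambda_n(1,0).\tag{11}
$$

Apply (10) to $E\xi$ and $E\bar\xi_n$, and write $\xi-\bar\xi_n=(d_1,d_2)$. We obtain

$$
|\xi-\bar\xi_n|^2-|JE\xi-JE\bar\xi_n|^2\ge\tfrac12\bar p_n^{2\vartheta-2}d_1^2+(1-\varrho^2)d_2^2.
$$

Therefore, for all $\xi\in Q$,
$$|\Phi\xi-\Phi\bar\xi_n|\le(1-\chi_n)|\xi-\bar\xi_n|,\qquad\chi_n=c\lambda_n/\delta_n=c(n+2)^{-(a-b)}.$$
Taking $\xi=\bar\xi_{n+1}$ and using (11), we get
$$|\bar\xi_{n+1}-\bar\xi_n|\le(\lambda_n-\lambda_{n+1})/\chi_n=O(\delta_n/n)=O(h_n).$$
By (7) and (11),

$$
\xi_{n+1}-\bar\xi_n=(1-\lambda_n)(\Phi\xi_n-\Phi\bar\xi_n)-h_n(1,0)-\lambda_n\Phi\bar\xi_n.
$$

Hence $|\xi_{n+1}-\bar\xi_{n+1}|\le(1-\chi_n)|\xi_n-\bar\xi_n|+O(\chi_n\delta_n^2)$, and Lemma 2 gives $|\xi_n-\bar\xi_n|=O(\delta_n^2)$. Thus $\xi_n\to0$ and $(JE\xi_n)_1=\bar p_n+O(\delta_n^2)$, which proves (iii). ∎

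## 3. Main Results

Fix any $L>0$, $\nu\in(0,1/L)$, and $\beta\in(0,1)$. The inner parameters

$$
\alpha_n=\gamma_n=0,\qquad\nu_n=\nu,\qquad\beta_n=\beta,\qquad\sigma_n=1-\beta\tag{12}
$$

satisfy (C1)–(C4) whenever $T$ is nonexpansive.

**Theorem 7.** *Let $\theta\ge1$, and assume (3), (12), and $b\ge a/(2\theta-1)$. Let $X:\mathbb R^d\to\mathbb R^d$ be $C^2$ with $\langle X(w),w\rangle<0$ for $|w|=1$, and let $\varphi_t$, $t\ge0$, be its flow on $W$.*

*For every sufficiently small $\varepsilon>0$, there is an instance of Problem I on a compact convex set $C\subset\mathbb R^d\times\mathbb R^{d+4}$ in which:*

- *$F=I$, $\mu=\gamma=1$, and $S,V$ are affine;*
- *$T$ is nonexpansive and satisfies (C6) with exponent $\theta$;*
- *$A$ is the $1/L$-ism gradient of a convex function;*
- *$K=\Xi=W\times\{0\}$ and $x^*=0$.*

*Let $w_n$ be the $\mathbb R^d$-component of $x_n$. Then the following statements hold.*

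(a) *For some $\varsigma>0$ independent of $\varepsilon$, every run satisfies $\operatorname{dist}(x_n,K)\to0$ and*
$$w_{n+1}=w_n+\varepsilon h_n\big(X(w_n)+O((n+2)^{-\varsigma})\big).\tag{13}$$
*For $x_0\in K$ with $|w_0|\le\frac12$, the implied constant is independent of $x_0$ and $\varepsilon$.*

(b) *Suppose that $a+b=1$, and put $t_n=\varepsilon\sum_{j<n}h_j$. For every $x_0\in C$ there are $w\in W$ and $t\in\mathbb R$ such that*
$$\|x_n-(\varphi_{t_n+t}(w),0)\|\to0.\tag{14}$$
*Conversely, for every $w\in W$ there are $x_0\in K$ and $t\in\mathbb R$ for which (14) holds. In particular, the cluster sets of the runs are exactly the sets $\omega(w)\times\{0\}$, $w\in W$, where $\omega(w)$ is the $\omega$-limit set of $w$ under $\varphi$.*

*Proof.* Apply Lemma 5 with $Y(w)=X(w)+w$ and $\ell=\nu L$, and apply Lemma 6 with the same $\ell$. Choose $c_*>0$ so that $(1-\beta)c_fc_*^2c_\psi^2=1$. On $C=W\times U\times Q$, write $x=(w,v,\xi)$ with $\xi=(p,q)$, and define

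$$
\begin{aligned}
Ax&=\nu^{-1}\nabla\big(f(w,v)+\tfrac\ell2q^2\big),& Tx&=\big(w,\ \sqrt\varepsilon\,c_*\psi(\xi)\bar v,\ J\xi\big),\\
Sx&=\big(w,0,(1,0)\big),& Vx&=\big((1-\varepsilon)w,0,0\big).
\end{aligned}
$$

Take $F=I$ and $\mu=\gamma=\tau=1$. The argument has five steps.

*Step 1 (the data are admissible).* The mapping $A$ is $1/L$-ism by Lemma 5(i). For small $\varepsilon$, the mapping $T$ sends $C$ into $C$ and is nonexpansive by Lemma 6(i). Lemma 6(ii) gives $|\xi|^\theta\le M\|x-Tx\|$ and

$$
|v|\le|v-\sqrt\varepsilon\,c_*\psi(\xi)\bar v|+M\psi(\xi)\le M\|x-Tx\|.
$$

Both $I-T$ and $A$ vanish on $W\times\{0\}$, and $U$ is bounded. Hence $K=W\times\{0\}$ and (C6) holds. On $K$, the mapping $B$ is a constant vector orthogonal to $K$, and $G=\varepsilon I$. Therefore $\Xi=K$ and $x^*=0$.

*Step 2 (the components transverse to $K$).* The last projection in (1) is inactive, because its argument is a convex combination of points of $C$. The $\xi$-components of $y_n$ and $\tilde x_n$ are $(p_n,(1-\ell)q_n)$ and $E\xi_n$. Thus $\xi_n$ obeys (7). Moreover,

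$$
v_{n+1}=(1-\lambda_n)\big(\beta v_n+(1-\beta)\sqrt\varepsilon\,c_*\psi(E\xi_n)\bar v\big).
$$

Define $\Lambda_0=0$ and $\Lambda_{n+1}=(1-\lambda_n)(\beta\Lambda_n+(1-\beta)\psi(E\xi_n))$. Lemma 6(iii) and Lemma 2, the latter applied to $|\Lambda_n-c_\psi\sqrt{h_n}|$, give

$$
|v_n-\sqrt\varepsilon\,c_*\Lambda_n\bar v|\le\beta^n|v_0|,\qquad\Lambda_n=c_\psi\sqrt{h_n}\big(1+O((n+2)^{-\varsigma})\big).\tag{15}
$$

In particular, $\operatorname{dist}(x_n,K)\to0$.

*Step 3 (proof of (a)).* By Lemma 5(ii), $v_n-\nabla_vf(w_n,v_n)\in U$. Hence the $w$-component of $\tilde x_n$ is $P_W(w_n+Z_n)$, where $Z_n=Z(w_n,v_n)$, and

$$
w_{n+1}=w_n-\varepsilon h_nw_n+(1-\lambda_n)(1-\beta)\big(P_W(w_n+Z_n)-w_n\big).\tag{16}
$$

Lemma 5(iii) with $t=\sqrt\varepsilon\,c_*\Lambda_n$, together with (15), yields

$$
(1-\lambda_n)(1-\beta)Z_n=\varepsilon h_n\big(X(w_n)+w_n+O((n+2)^{-\varsigma})\big).\tag{17}
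$$

When $x_0\in K$ we have $v_0=0$, so the constants here and below are then independent of $x_0$ and $\varepsilon$.

It remains to remove the projection from (16). Choose $\frac12\le R_0<R_1<R_2<1$ and $c_0>0$ such that $\langle X(w),w\rangle\le-c_0$ for $R_0\le|w|\le1$. For $w,y\in W$ one has
$$\langle P_W(w+y)-w,w\rangle\le\langle y,w\rangle.$$
Indeed, if $|w+y|>1$, then $P_W$ shrinks $w+y$ radially and $\langle w+y,w\rangle\ge0$. Therefore, whenever $|Z_n|\le1$, formulas (16) and (17) give $|w_{n+1}-w_n|\le M\varepsilon h_n$ and

$$
|w_{n+1}|^2\le|w_n|^2+2\varepsilon h_n\big(\langle X(w_n),w_n\rangle+M(n+2)^{-\varsigma}\big).
$$

So there is $n_0$ such that, for $n\ge n_0$, the quantity $|w_n|^2$ drops by at least $c_0\varepsilon h_n$ whenever $|w_n|\ge R_0$. Since $\sum h_n=\infty$ and $h_n\to0$, eventually $|w_n|\le R_2$ and $w_n+Z_n\in W$. This proves (13).

If $x_0\in K$ and $|w_0|\le R_1$, then $n_0$ is independent of $\varepsilon$. For small $\varepsilon$ we then have, for all $n$,
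$$|w_n|\le R_1+M\varepsilon(n_0+1)\le R_2,\qquad|Z_n|\le1-R_2.$$
The projection in (16) is never active for these runs, and (13) holds with a uniform constant.

*Step 4 (each run follows an orbit).* Let $a+b=1$, so that $h_n=1/(n+2)$. Extend $X|_W$ to a bounded $L_X$-Lipschitzian field on $\mathbb R^d$, and denote its complete flow again by $\varphi$. Take $\varepsilon L_X\le\varsigma/4$. Since $t_{n+1}\le\varepsilon\log(n+2)$, the maps $\varphi_t$ with $|t|\le t_{n+1}$ are $(n+2)^{\varsigma/4}$-Lipschitzian. By (13),
$$|w_{n+1}-\varphi_{\varepsilon h_n}(w_n)|\le M\varepsilon(n+2)^{-1-\varsigma}.$$
Hence the points $\pi_n=\varphi_{-t_n}(w_n)$ satisfy

$$
|\pi_{n+1}-\pi_n|\le M\varepsilon(n+2)^{-1-3\varsigma/4}.\tag{18}
$$

They converge to some $\pi$, and $|w_n-\varphi_{t_n}(\pi)|\le M\varepsilon(n+2)^{-\varsigma/2}$. Since eventually $|w_n|\le R_2$, the orbit of $\pi$ enters $W$, where it remains. This proves (14).

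*Step 5 (each orbit is followed by a run).* Consider $x_0=(w_0,0,0)$ with $|w_0|\le R_1$. The constant in (18) is uniform over these runs. Thus $w_0\mapsto\pi(w_0)$ is a uniform limit of continuous maps, and $|\pi(w_0)-w_0|\le M\varepsilon\le R_1-R_0$ for small $\varepsilon$.

If $|w'|\le R_0$, the map $w_0\mapsto w'+w_0-\pi(w_0)$ sends the ball of radius $R_1$ into itself. By Brouwer's theorem, $\pi(w_0)=w'$ for some $w_0$. Every orbit in $W$ reaches such a point $w'$, which proves the converse in (b). The statement about cluster sets follows from $t_n\to\infty$ and $t_{n+1}-t_n\to0$. ∎

**Remark 8 (convex minimization at every level).** When $a=b$, the variable $\xi$ can be dropped. On $W\times U$, take $A=\nu^{-1}\nabla f$ and

$$
T(w,v)=(w,0),\qquad S(w,v)=(w,\sqrt\varepsilon\,c_*\bar v),\qquad V(w,v)=((1-\varepsilon)w,0).
$$

Now $\Lambda_n$ obeys (8), so (15) holds with $c_\psi=1/(1-\beta)$, and Steps 3–5 are unchanged. Here $T$ is an orthogonal projection, $\theta=1$, and $A$, $I-T$, $B$, $G$ are all gradients of convex functions. These weights lie exactly on the boundary of (C7), and part (b) applies when $a=b=\frac12$.

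**Remark 9 (analytic data).** The kinks in (5) are inessential. Replace $(m_j-u)_+^2$ by $(m_j-u)^2$ and take $\iota=1/(N-d-2)$. Then $\hat m_j-\hat u$ vanishes at $s=0$, and both it and $\nabla k_j$ are $O(s)$ in $C^1(W)$. Hence (6) holds with $Y+O(s)$ in place of $Y$, the error being measured in $C^1(W)$. Steps 1–5 need only a Lipschitzian inward field. Approximating $X$ by polynomials first, we obtain Theorem 7 with real analytic $A$ for a set of inward fields that is dense in the $C^1(W)$ topology.

We now show that the range of exponents in Theorem 7 cannot be enlarged, and that the extragradient step is responsible for its overlap with (C7).

**Theorem 10.** *Assume (C1)–(C6).*

(a) *If $\lambda_n^{1/(2\theta-1)}/\delta_n\to0$, then every run of Algorithm I converges strongly to $x^*$.*

(b) *Assume (3) with $b<a/\theta$, and let $\beta_n,\gamma_n,\sigma_n$ be constant. If $A_n$ is replaced by $0$ in (1), then every run converges strongly to the same $x^*$.*

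*Proof.* (a) By (C6) and Lemma 3(i), $\operatorname{dist}(x_n,K)\le Mr_n^{1/\theta}$. Young's inequality gives
$$M\lambda_n\operatorname{dist}(x_n,K)\le\tfrac c2r_n^2+M\lambda_n^{2\theta/(2\theta-1)}.$$
Since $\lambda_n^2\le\lambda_n^{2\theta/(2\theta-1)}=o(h_n)$, Lemma 4(i) becomes

$$
e_{n+1}\le(1-\bar\eta h_n)e_n+M\alpha_n(1+e_n)+h_n\Big[\mathcal E_n(x_n)-\frac{cr_n^2}{2h_n}+o(1)\Big].
$$

The bracket is at most $\bar\eta e_n/2+M$. Therefore $e_{n+1}\le\max\{e_n,M\}+M\alpha_n(1+e_n)$, and $\{e_n\}$ is bounded because $\sum\alpha_n<\infty$.

Along any subsequence on which the bracket is bounded below, $r_n\to0$ and hence $\operatorname{dist}(x_n,K)\to0$. By Lemma 4(ii), the bracket has nonpositive upper limit. Lemma 1 now gives $e_n\to0$.

(b) By (C6), $K=\operatorname{Fix}(T)$, so replacing $A$ by $0$ does not change Problem I. Write the iteration as $x_{n+1}=\Psi_nx_n$. By Lemma 3(ii), $\Psi_n$ is Lipschitzian with constant

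$$
\lambda_n\gamma(\delta_n\rho+1-\delta_n)+1-\lambda_n\tau\le1-\gamma(1-\rho)h_n.\tag{19}
$$

Given a large $n$, let $n'$ be the first index with $\sum_{n\le j<n'}h_j\ge1$. This sum is at most $2$, and $n'=O(n)$. Restart the iteration by setting $u_n=x^*$ and $u_{j+1}=\Psi_ju_j$.

As long as $\|u_i-x^*\|\le1$ for $n\le i\le j<n'$, nonexpansiveness and the monotonicity of $\{\lambda_i\}$ and $\{h_i\}$ give

$$
\|u_{j+1}-u_j\|\le M\lambda_n+M\sum_{n<i\le j}\big(|\lambda_i-\lambda_{i-1}|+|h_i-h_{i-1}|\big)\le M\lambda_j.
$$

By (2), $\|u_j-Tu_j\|\le M\lambda_j$, so $\operatorname{dist}(u_j,K)\le M\lambda_j^{1/\theta}=o(\delta_j)$. Also, $\lambda_j^2=o(h_j)$. Both parts of Lemma 4 then give
$$\|u_{j+1}-x^*\|^2\le\|u_j-x^*\|^2+o(h_j),$$
uniformly in $j$ as $n\to\infty$. By induction, the bound $\|u_j-x^*\|\le1$ persists, and $\max_{n\le j\le n'}\|u_j-x^*\|\to0$.

Comparing $x_j$ with $u_j$ by (19), we obtain

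$$
\|x_{n'}-x^*\|\le e^{-\gamma(1-\rho)}\|x_n-x^*\|+o(1),\qquad\max_{n\le j\le n'}\|x_j-x^*\|\le\|x_n-x^*\|+o(1).
$$

Iterating over consecutive blocks proves that $x_n\to x^*$. ∎

The bound (19) also holds for large $n$ if $A_ny_n$ in (1) is replaced by $A_nx_n$, because $P_C(I-\nu_nA_n)$ is then nonexpansive. With a plain gradient step, any two runs therefore merge. The dependence on $x_0$ in Theorem 7 is due to the evaluation of $A$ at the predictor $y_n$.

**Corollary 11.** *Let $\theta\ge1$ and assume (3) and (12). Algorithm I converges to $x^*$ from every starting point, for every instance with nonexpansive $T$ satisfying (C6), if and only if $b<a/(2\theta-1)$. If $b\ge a/(2\theta-1)$, there are such instances:*

(i) *in $\mathbb R^6$, in which all runs converge to one point different from $x^*$;*

(ii) *in $\mathbb R^6$, in which two runs converge to distinct points, both different from $x^*$;*

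(iii) *in $\mathbb R^8$, in which the cluster set of some run is a circle.*

*Proof.* Sufficiency is Theorem 10(a). For (i), take $d=1$ and $X(w)=\frac12-w$. Then (13) and Lemma 1 give $w_n\to\frac12$.

For (ii), take $d=1$ and $X(w)=(\frac14-w^2)w$. For (iii), take $d=2$ and $X(w)=(\frac14-|w|^2)w+w^\perp$, where $w^\perp$ is $w$ rotated by a right angle. Start in $K$ with $|w_0|=\frac12$. In both cases,

$$
|w_{n+1}|^2=|w_n|^2+2\varepsilon h_n\Big(|w_n|^2\big(\tfrac14-|w_n|^2\big)+O((n+2)^{-\varsigma})\Big),
$$

with a constant independent of $\varepsilon$. After a fixed number of steps, $|w_n|^2$ increases whenever it lies in $[\frac18,\frac3{16}]$. Every step has size $O(\varepsilon)$, so for small $\varepsilon$ we have $|w_n|^2\ge\frac18$ for all $n$. Lemma 1, applied to $\big||w_n|^2-\frac14\big|$, gives $|w_n|\to\frac12$.

In (ii), the sign of $w_n$ is preserved, so the runs starting at $\pm\frac12$ converge to $\pm\frac12$. In (iii), the polar angle increases by $\varepsilon h_n(1+o(1))$ at step $n$, so every point of the circle $|w|=\frac12$ is a cluster point. ∎

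**Corollary 12.** *Let $\theta=2$, $\lambda_n=(n+2)^{-3/4}$, and $\delta_n=(n+2)^{-1/4}$, and assume (12). There is an instance of Problem I on a compact convex subset of $\mathbb R^{10}$, satisfying (C1)–(C7), with the following properties.*

(a) *Up to an affine change of coordinates, every run follows a solution of the classical Lorenz equations in the sense of (14), and every solution is followed by some run.*

(b) *If the extragradient step is deleted, every run converges to $x^*$.*

*Proof.* The Lorenz field points strictly into a large ellipsoid that every solution enters [15]. Map this ellipsoid affinely onto $W\subset\mathbb R^3$. Here $a+b=1$ and $b=a/(2\theta-1)=\frac14<\frac38=a/\theta$. Hence Theorems 7(b) and 10(b) both apply. ∎
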